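# Bounding Sketch Width from Below: Driverlog Without Distance Features and TPP with Description Logic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sketches divide the work of solving a planning domain between features, which define subgoals, and width-bounded searches, which reach them. Drexler, Seipp and Geffner gave sketches of width 1 or 2 for seven benchmark domains. We prove tight, unconditional lower bounds for two of these domains. For Driverlog with $t\ge1$ trucks, $d\ge1$ drivers and arbitrary strongly connected maps, the least width of a well-formed sketch over *distance-free* features is exactly $t+d$, whereas their sketch with distance features has width 1. Distance-free features may nest first-order logic, counting, aggregation and the transitive closure of binary relations on objects. They include the rest of their feature grammar and graph neural networks of fixed depth. For TPP, no well-formed sketch over their entire grammar has width 0, so their width 1 is optimal for that grammar.

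## 1 Introduction

Policy sketches solve a planning domain by combining rules over state features, which say what counts as progress, with IW searches, which find out how to make it (Bonet and Geffner 2021). Drexler, Seipp and Geffner (2021), DSG from here on, showed that seven benchmark domains have small sketches of width at most 2 over a description logic grammar. Their theorems are upper bounds for particular sketches. They leave open whether the features could be simpler or the widths lower.

Driverlog is the natural test case. Its sketch has width 1, but it guides the drivers step by step with shortest-path distances. Since finding paths is what IW does best, one may expect that a slightly larger width makes these features unnecessary.

In this work, we show that no constant width does. With $t\ge1$ trucks and $d\ge1$ drivers, the best well-formed sketch over **distance-free features** (Definition 3) has width **exactly $t+d$**. Our hard instances have no packages, so $t+d$ atoms determine a whole state and IW($t+d$) is plain breadth-first search. The bound holds for any finite number of rules and features of any complexity. With one driver, the width is at least the number of objects minus a constant that depends on the sketch.

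The obstacle is a shortcut. A driver has to walk to a goal that any parked truck would reach faster, and the trucks must end where they are. The walk is then optimal only for tuples that mention every truck and every driver who could bring one back. Subgoals could split the walk, but we prove that on a torus of prime side length, distance-free features see only bounded neighborhoods, even though they can use transitive closure.

We also prove a bound in the other direction. In TPP, no choice of features from the DSG grammar removes the need for search.

We first review width and sketches and define the feature languages. We then treat the two domains and discuss related work. The appendix contains the locality proof.

## 2 Planning and Width

A planning problem $P$ consists of a STRIPS domain, objects, an initial state and a goal. A plan is optimal if it is shortest. A *tuple* is a set of ground atoms, and a plan for a tuple is an applicable action sequence that makes these atoms true.

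**Definition 1 (Width; Lipovetzky and Geffner 2012).** The width $w(P)$ of a solvable problem is the least $k$ for which there is an *admissible chain* $\tau_0,\dots,\tau_m$ of tuples with at most $k$ atoms each. This means that:

1. $\tau_0$ holds initially;
2. for $i<m$, every optimal plan for $\tau_i$ extends by one action to an optimal plan for $\tau_{i+1}$;
3. every optimal plan for $\tau_m$ is optimal for $P$.

By convention, $w(P)=0$ exactly if $P$ is solvable in at most one step. If $w(P)\le k$, then IW($k$) solves $P$ optimally in time exponential only in $k$.

## 3 Features and Sketches

A **sketch** $R$ is a finite set of rules $C\mapsto E$ over finitely many Boolean and numerical features. The conditions in $C$ have the form $p$, $\neg p$, $n=0$ or $n>0$. The effects in $E$ set a Boolean feature, decrease or increase a numerical one ($n{\downarrow}$, $n{\uparrow}$), or allow any change ($p?$, $n?$). A state $s'$ is a **subgoal** of $s$ for a rule if $C$ holds in $s$, the features change from $s$ to $s'$ as $E$ prescribes, and those absent from $E$ keep their values.

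A sketch is **well-formed** if its features separate goal states from other states and it is terminating. Termination implies that the rules induce a strict partial order on non-goal feature valuations. The subproblem $P[s]$ starts in $s$, and its goal states are those of $P$ together with the subgoals of $s$.

**Definition 2 (Sketch width; DSG).** The initial state is *$R$-reachable*. If $s$ is $R$-reachable, then so are, for each rule, the subgoals of $s$ that are closest to $s$. The width of $R$ on a class $\mathcal Q$ is the maximum of $w(P[s])$ over $P\in\mathcal Q$ and $R$-reachable $s$.

The **DSG grammar** starts from the unary and binary projections of the state and goal predicates. It builds concepts and roles with operations that are first-order definable, such as complement and composition, and with transitive closure. Features are then formed by *Empty*, *Count*, and the three distance constructors *ConceptDist*, *RoleDist* and *SumRoleDist*. We drop the last three and enlarge the rest.

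**Definition 3 (Distance-free features).** *Terms* have variables that range over objects and are built as follows.

1. State atoms, goal atoms and equalities are terms with values 0 and 1.
2. Any function of finitely many terms is a term.
3. For a term $\theta(\bar x,y)$, any function of the multiset of its values, as $y$ ranges over all objects, is a term in $\bar x$.
4. For a term $\theta(\bar x,y,z)$ and indices $i,j$, there is a *closure term* in $\bar x$. It has value 1 if the graph $\{(y,z):\theta(\bar x,y,z)=1\}$ has a possibly empty path from $x_i$ to $x_j$, and value 0 otherwise.

A feature is *distance-free* if it is given by a term without free variables.

Terms need not depend on all their variables, and their values may be arbitrary, for example real vectors. Items 1–3 cover first-order logic with counting. They also cover deterministic, permutation-invariant graph neural networks (GNNs) of any fixed depth and order. Item 4 adds $S^*$ and $S^+=S\circ S^*$ for every role $S$. Hence all *Empty* and *Count* features for Driverlog are distance-free.

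## 4 Lower Bounds for Classical Planning Domains

### 4.1 Proving Lower Bounds on Sketch Width

We use three immediate consequences of the definitions.

- **(F1)** A solvable problem of width at most $k$ has an optimal plan that either has at most one action or is optimal for a tuple of at most $k$ atoms.
- **(F2)** If $s$ is $R$-reachable and an optimal plan for $P[s]$ ends in a state $s'$ that is not a goal of $P$, then $s'$ is an $R$-reachable subgoal of $s$.
- **(F3)** Under a well-formed sketch, no feature valuation repeats in a sequence of non-goal states in which each state is a subgoal of the previous one.

In both domains, we assume a sketch of low width and build a sequence that violates (F3).

### 4.2 Driverlog

In Driverlog (Long and Fox 2003), a driver can walk along a footpath, board an empty truck at the same location, drive it along a road, and disembark. We call these four actions *moves*. Packages are loaded and unloaded at the location of a truck, with no driver needed. The fluent predicates are *at*, *in*, *driving* and *empty*. A goal assigns locations to some of the packages, trucks and drivers.

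For $t,d\ge1$, let $\mathcal Q_{t,d}$ contain the instances with $t$ trucks, $d$ drivers and any number of packages in which the footpath graph is strongly connected on all locations and the road graph is strongly connected on a subset of them. Trucks and packages start in this subset and have their goals there. These instances have no dead ends.

Let $p$ count the misplaced packages, $h$ the misplaced packages that are not in a truck, and $g$ the unachieved goals of trucks and drivers. The *counting sketch* has the rules

$$
\begin{aligned}
r_1&=\{h>0\}\mapsto\{h{\downarrow},\,g?\},\\
r_2&=\{h=0,\,p>0\}\mapsto\{p{\downarrow},\,g?\},\\
r_3&=\{p=0,\,g>0\}\mapsto\{g{\downarrow}\}.
\end{aligned}
$$

Rule $r_1$ collects the packages, $r_2$ delivers them, and $r_3$ places the trucks and drivers.

**Theorem 4.** *The counting sketch is well-formed and has width at most $t+d$ on $\mathcal Q_{t,d}$.*

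*Proof.* The goal states are those with $p=g=0$. The sketch terminates because every rule decreases $(p,h,g)$ lexicographically.

Let $s$ be a non-goal state. We claim that $P[s]$ has an optimal plan that consists of moves followed by at most one package action. Note that moves neither depend on packages nor change package atoms. If $p=0$, delete all package actions from an optimal plan. If $h>0$, every plan loads a package counted by $h$ in $s$. Keep only the first such load and the moves before it.

If $h=0<p$, an optimal plan delivers some package that in $s$ is inside a truck $u$ at a location $x$. If $x$ is its goal, unload it at once. Otherwise, let $\pi_0$ be the prefix before the first drive action that carries it. It suffices to get a driver into $u$ at $x$ with at most $|\pi_0|$ moves, since we can then follow a shortest road and unload. If $u$ has a driver at some point of $\pi_0$, take the moves up to the first such point. If not, the package was transferred at $x$ to another truck, which has a driver at the end of $\pi_0$. Delete the package actions, of which there are at least two, and let that driver change to $u$. This proves the claim.

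A *configuration* is a tuple of $t+d$ atoms that give the location of each truck and the location or truck of each driver. Optimal plans for a configuration use only moves, so they all end in the same state. Each prefix of moves in our plan is optimal for its configuration, as otherwise the plan could be shortened.

These configurations, followed by the atom added by the package action if there is one, form an admissible chain. For the last step, note that an optimal plan for this atom touches no other package and therefore ends in a subgoal of $s$. ∎

Our main result is that no distance-free sketch does better, even one written for fixed $t$ and $d$.

**Theorem 5.** *For all $t,d\ge1$, every well-formed sketch over distance-free features has width at least $t+d$ on $\mathcal Q_{t,d}$.*

**The instances.** For an odd prime $q$, let $L=(q-1)/2$. The locations of the instance $P_q$ are the points of $\mathbb Z_q^2$, and two-way footpaths join each point to its four neighbors. One two-way road joins $X=(0,0)$ and $Y=(L,0)$. There are no packages, and all trucks and drivers start at $X$, with the drivers on foot. The goal has all trucks at $X$ and all drivers at $Y$.

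We write $\|a\|$ for the distance from $a$ to $0$ on the cycle $\mathbb Z_q$. The distance between locations is their footpath distance $\|x-x'\|+\|y-y'\|$. The location of a driver in a truck is that of the truck.

**What the features see.** Let $s$ be a state and $\bar a$ a sequence of objects. The *marks* of $(s,\bar a)$ are, in order, $X$, $Y$, the locations of the $d$ drivers, and the entries of $\bar a$ that are locations. The *$r$-neighborhood* is the subgraph of the torus induced by the locations within distance $r$ of a mark. We call $(s,\bar a)$ and $(s',\bar a')$ **$r$-similar** if:

- $s$ and $s'$ have the same truck locations and the same *driving* atoms;
- for each $j$, the entries $a_j$ and $a'_j$ are both locations or are the same object;
- some isomorphism between their $r$-neighborhoods maps each mark to the corresponding mark.

With empty sequences, this defines similarity of states. Two similar states are either both goals or both non-goals.

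**Lemma 6.** *For every $d$ and every term $\theta$, there are $r$ and $q_0$ such that, for all $t$ and all primes $q\ge q_0$, the term $\theta$ has equal values on $r$-similar pairs in $P_q$.*

The proof is in the appendix.

**Where subgoals lead.** A state is *$\rho$-confined* if each driver's location $(x,y)$ satisfies $\|y\|\le\rho$ and either $\|x\|\le\rho$ or $\|x-L\|\le\rho$. The driver is accordingly on the *$X$ side* or the *$Y$ side*. We always have $L>2\rho$, so the side is unique and does not depend on $\rho$. A confined state is **unfinished** if some truck is at $Y$ or some driver is on the $X$ side. Unfinished states are not goals.

The *final walk* of a driver in a plan consists of the walk actions after that driver's last action of another kind, or of all the driver's actions if there is no other kind. It may be empty. Its starting point, the *origin*, is $X$, $Y$, or the driver's location at the start of the plan.

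No other action depends on a final walk. We may therefore postpone it to the end of the plan and, for a driver who ends on foot, replace it by any walk from the same origin. In an optimal plan, final walks are shortest paths.

Closest subgoals can lie far from both $X$ and $Y$, for example when two drivers are asked to meet. The next lemma provides an equally close subgoal that is confined.

**Lemma 7.** *Suppose that the features of $R$ agree on $r$-similar states of $P=P_q$. Let $\gamma=2r+2$, $\rho'=\rho+d\gamma$ and $L>2\rho'$. Let $s$ be $\rho$-confined and let $\pi$ be an optimal plan for $P[s]$. Then:*

1. *Some optimal plan $\pi'$ for $P[s]$ ends in a $\rho'$-confined state $s'$ and leaves the trucks where $\pi$ leaves them.*
2. *If all drivers are on the $Y$ side in this state $s'$, then $\pi$ leaves every driver within distance $4d\rho'$ of $Y$.*

*Proof.* We treat one coordinate at a time. The *base* of the $y$-coordinate is $\{y:\|y\|\le\rho\}$. The base of the $x$-coordinate is the union of
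$$B_X=\{x:\|x\|\le\rho\}\quad\text{and}\quad B_Y=\{x:\|x-L\|\le\rho\}.$$
The base contains the coordinates of $X$, $Y$ and all origins. Join two drivers if their final coordinates are within distance $\gamma$, and call the connected components *groups*. A group is *free* if no member is within distance $\gamma$ of the base. Its members are then on foot.

Shift the final coordinates of a free group by $+1$ or by $-1$, and use shortest final walks to the new locations. Before and after the shift, the group is more than $2r+1$ away from all other marks. The new end state is therefore $r$-similar to the old one and is a goal of $P[s]$. Moreover,
$$\|a+1\|+\|a-1\|\le2\|a\|\qquad\text{for }a\ne0.$$
Apply this to the difference between each member's final coordinate and that of its origin. It shows that the lengths of the two shifted plans sum to at most twice the optimum. Hence *both* are optimal.

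Each free group lies in one of the arcs that remain when the base is removed from the cycle. For $x$, both arcs run between $B_X$ and $B_Y$, and we repeatedly shift free groups towards $B_X$. For $y$, we repeatedly shift them by $-1$. Groups are recomputed after each shift.

Every driver moves in one direction and stays in its arc, so the process stops. At that point no group is free, and every coordinate is within $d\gamma$ of the base. This proves the first claim.

Suppose that some $x$-shift was made, and consider the last one. The shifted drivers were separated from $B_Y$ by a gap longer than $\gamma$ that contains no driver, and the shift widened this gap. Their new group is not free, so it comes within $\gamma$ of $B_X$. They therefore end on the $X$ side.

Thus, under the hypothesis of the second claim, no $x$-shift was made. Since $|\pi|=|\pi'|$, the final walks of the two plans cover the same total $y$-distance. For $\pi'$ this total is at most $2d\rho'$. So $\pi$ leaves every driver within $\rho'+\rho+2d\rho'\le4d\rho'$ of $Y$. ∎

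**Why the last walk has high width.**

**Lemma 8.** *Let $s$ be $\rho$-confined and unfinished. Let $\pi$ lead from $s$ to a state with all trucks at $X$ and all drivers within distance $M$ of $Y$, where $L>3\rho+3M+6$. Then $\pi$ has more than one action and is not optimal for any tuple of fewer than $t+d$ atoms.*

*Proof.* All drivers end on foot. We first find a driver $i$ whose origin is on the $X$ side. If $\pi$ contains a disembark action, take the last one. No truck moves afterwards, so it happens at $X$, and its driver has origin $X$. If there is none, no driver is ever in a truck. Then all trucks are at $X$ in $s$, and some driver starts on the $X$ side because $s$ is unfinished.

The final walk of $i$ has length at least $L-\rho-M>2\rho+2M+6$. Postpone it to the end of $\pi$. Let $\tau$ be a tuple of fewer than $t+d$ atoms that holds after $\pi$. Some truck or driver $e$ has no *at* atom in $\tau$. We replace the final walk of $i$ as follows.

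- If $e=i$, delete it.
- If $e$ is a truck, then $i$ walks to $X$, boards $e$, drives to $Y$, disembarks, and walks to its final location.
- If $e$ is another driver, then $i$ does the same with any truck. Afterwards, $e$ walks to $Y$, boards that truck, drives to $X$ and disembarks.

The replacement has at most $2\rho+2M+6$ actions, and the end state changes only in the location of $e$. We obtain a shorter plan for $\tau$. ∎

*Proof of Theorem 5.* Take $r$ and $q_0$ from Lemma 6, large enough for all features of the sketch $R$. The $r$-neighborhood of a state has at most $(d+2)(2r+1)^2$ vertices. The number of $r$-similarity classes of states is therefore bounded by some $K$ that does not depend on $q$. Put $\gamma=2r+2$ and $\rho_j=jd\gamma$. Choose a prime $q\ge q_0$ with $L\ge20d\rho_K$.

Suppose that $R$ has width less than $t+d$ on $P=P_q$. We construct $R$-reachable states $s_0,\dots,s_K$, each a subgoal of the previous one, such that $s_j$ is $\rho_j$-confined and unfinished. The initial state serves as $s_0$.

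Given $s_j$ with $j<K$, take an optimal plan $\pi$ for $P[s_j]$ as in (F1). Let $s_{j+1}$ be the state that Lemma 7 provides. Suppose that it is not unfinished. Then $\pi$ leaves all trucks at $X$ and all drivers within $M=4d\rho_{j+1}$ of $Y$. Since $\rho_{j+1}\ge2$,
$$3\rho_j+3M+6\le15d\rho_{j+1}+6<L.$$
Lemma 8 now contradicts the choice of $\pi$. So $s_{j+1}$ is unfinished, and by (F2) it is an $R$-reachable subgoal of $s_j$.

Two of the $K+1$ states are $r$-similar and have the same valuation, which contradicts (F3). ∎

With one driver, the map need not grow with the number of trucks.

**Corollary 9.** *Let $R$ be a sketch over distance-free features that is well-formed on $\bigcup_t\mathcal Q_{t,1}$. There is a prime $q$ such that, for every $t\ge1$, the width of $R$ on $P_q$ is at least $t+1$. This is the number of objects minus $q^2$.*

*Proof.* The numbers $r$ and $q_0$ do not depend on $t$. Choose $q\ge q_0$ with $L\ge40\gamma$. An optimal subproblem plan from a $\gamma$-confined state ends in a $\gamma$-confined state. Otherwise its final walk would be nonempty, and dropping the last step would give an $r$-similar state. The construction above can thus be repeated forever with $\rho=\gamma$, which contradicts (F3). ∎

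The *extended sketches* of Bonet, Drexler and Geffner (2024) add finitely many memory states and registers that hold objects. Internal rules change the memory state and may load any object of a concept into a register. The width accounts for all such choices. Their soundness conditions ensure that internal steps do not get stuck and that no execution repeats a memory state together with a feature valuation.

**Corollary 10.** *Theorem 5 holds for extended sketches with these two properties whose features and concepts are terms, with the registers as additional free variables.*

*Proof.* Let $\bar a$ list the register contents, initially $X$, and extend confinement to the locations in $\bar a$. These lie in the base, so Lemma 7 is unaffected.

For a load, choose from the concept a truck, a driver, or a location within $2r+1$ of a mark, if there is one. Otherwise the concept contains a location farther than $2r+1$ from all marks. By Lemma 6 it then contains every such location, and we choose $(0,\rho+\gamma)$.

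An internal step thus increases $\rho$ by at most $\gamma$ and leaves the state unfinished. The proof of Theorem 5 applies with $K$ bounding the number of pairs of a memory state and a similarity class of $(s,\bar a)$. ∎

### 4.3 TPP

In TPP (Gerevini et al. 2009), trucks buy goods at markets and store them at depots. Quantities are represented by level objects in the predicates *on-sale*(good, market, level), *ready-to-load*(good, market, level), *loaded*(good, truck, level) and *stored*(good, level). A quantity of zero is an atom with level 0.

Buying, loading and unloading each pass one unit from one of these four quantities to the next, provided that the receiving quantity is below the top level. The truck must be at the market in question or, for unloading, at a depot.

DSG give a sketch of width 1 for TPP. Call the unary and binary projections of the state and goal predicates the **view** of a state. For a fixed set of objects, every feature in their grammar is a function of the view, including the distance features.

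**Theorem 11.** *No well-formed sketch whose features are functions of the view has width 0 on TPP.*

*Proof.* Consider instances $P_1,\dots,P_8$ with one truck, one depot, eight markets, a complete road graph, and levels 0 and 1. There are 24 *common* goods, with one unit of each on sale at every market. One *unsold* good is on sale nowhere. One *rare* good is on sale in $P_m$ only at market $m$. All other quantities start at 0, the truck starts at the depot, and the goal is to store the rare good.

Let $\alpha$ be an action sequence that does not involve the rare good. It is applicable in all eight instances or in none. If markets $m$ and $m'$ each still sell a common good after $\alpha$, then $\alpha$ yields the same view in $P_m$ and $P_{m'}$. Indeed, only *on-sale* differs, and its binary projections agree:

- all good–market pairs occur;
- the rare good occurs with both levels;
- $m$ and $m'$ occur with both levels, because of the unsold and the common goods.

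Call a market *live* if it still sells at least two common goods. Suppose that $R$ has width 0. We build $\alpha$ action by action so that, in $P_m$ for every live $m$, each action leads to an $R$-reachable subgoal of the preceding state.

While two markets are live, choose a live $m$ at which the truck is not located. The current state of $P_m$ is more than one step from the goal and, by (F3), is not its own subgoal. Since the width is 0, some action leads to a subgoal. This action cannot involve the rare good. Across the instances of the currently live markets, the views agree both before and after it. So it leads to a closest subgoal in all of them, and we append it to $\alpha$.

It remains to show that two markets always stay live. Fix a market $m$ that was live before the last action. By (F3), every action of $\alpha$ changes the view in $P_m$. Each common good is loaded at most twice, because the truck holds one unit and only one unit can be stored. There are thus at most 48 loads.

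Because of the unsold good, every market always occurs with level 0 in both *on-sale* and *ready-to-load*. Buying a common good $g$ at a market $m'$ therefore changes the view only in these cases:

| Situation before the purchase | Maximum number of purchases |
|---|---|
| No unit of $g$ is ready to load anywhere | $24+48$ |
| Nothing is ready to load at $m'$ | $8+48$ |
| It is the last unit of $g$ on sale | $24$ |
| It is the last common good on sale at $m'$ | $8$ |

The first two counts hold because each situation can recur for the same good or market only after a load. So $\alpha$ contains at most 160 purchases. For seven markets to stop being live, $7\cdot23=161$ purchases are needed.

Hence $\alpha$ can be extended forever, and some market stays live throughout. A state of its instance repeats, which contradicts (F3). ∎

## 5 Related Work

Sketches and their width are due to Bonet and Geffner (2021; 2024). Handcrafted and learned sketches give upper bounds for many domains (Drexler, Seipp and Geffner 2021; 2022; 2024). We know of no earlier lower bound that grows with instance size and covers all sketches over such a feature language in a standard benchmark. Recent hardness results concern a different task, that of computing the width of a given problem (Nguyen 2026; arXiv:2612.25088).

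The closest results are about the **expressive power of features**. Ståhlberg, Bonet and Geffner (2022) observe that GNN policies are limited by their number of layers and by two-variable counting logic. Drexler et al. (2024) find benchmark states that this logic cannot distinguish. The preprint arXiv:2612.33608 constructs a domain in which no fixed Weisfeiler–Leman dimension recovers optimal plan length. These are limits on policies and value functions. Theorem 5 also accounts for search between subgoals and for transitive closure.

Aichmüller et al. (2026) report that **IW lookahead** often lowers the expressive power that a learned policy needs. Theorem 5 limits this effect for sketches. It does not directly cover their policies, which may choose any node of the search tree. Drexler et al. (2026) synthesize and test a Driverlog policy in a grammar that includes a distance constructor. Without that constructor, their grammar falls under Definition 3.

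**Locality** of logics with counting is classical, and the aggregation case of Lemma 6 is the standard bijection argument (Hella, Libkin and Nurmonen 1999; Libkin 2004). Transitive closure destroys locality on general graphs. The additional step here is that it preserves locality on prime tori. The use of a torus to hide progress is similar in spirit to the lower bounds of Cook and Rackoff (1980) for automata on graphs.

## 6 Conclusions and Future Work

Removing the distance constructors from the DSG grammar raises the width needed for Driverlog from at most 1 to exactly $t+d$. Counting, transitive closure, fixed-depth GNNs and finitely many registers do not lower it. Every width $k\ge2$ is thus optimal for distance-free sketches on some subclass of a single benchmark. In TPP, width 1 is optimal for the full grammar.

Both results concern sketch width, which is what guarantees polynomial search. They do not exclude that an IW run with a lower bound succeeds without this guarantee. The tori are legal Driverlog maps, but they are not the maps of the competition instances. Finding the optimal width for restricted map families is a natural next step.

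## Appendix: Proof of Lemma 6

We use induction on terms. Similarity for one radius implies similarity for all smaller radii. Atoms and equalities are determined by 0-similarity, since $X$, $Y$ and the driver locations are marks. For a function of terms, take the largest radius and the largest $q_0$.

The two remaining cases use two observations.

*Gluing.* If two sets of marks are more than $2r+1$ apart, their $r$-neighborhoods are disjoint and no edge joins them. Isomorphisms for the two sets can then be chosen independently. All single locations have isomorphic $r$-neighborhoods.

*Extension.* Let $\varphi$ witness that $(s,\bar a)$ and $(s',\bar a')$ are $(\lambda+r)$-similar. It preserves the distance to the set of marks. For $b$ within distance $\lambda$ of the marks, it maps the $r$-ball around $b$ onto that around $\varphi(b)$. Let $\psi$ be a permutation of the objects that fixes trucks and drivers and agrees with $\varphi$ within distance $\lambda$ of the marks. Then $\psi(\bar a)=\bar a'$, and $\psi$ maps the locations farther than $\lambda$ from the old marks onto those farther than $\lambda$ from the new marks.

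**Aggregation.** Let $r$ be a radius for $\theta(\bar x,y)$, and take $\lambda=2r+1$. For every object $b$, the pairs $(s,\bar ab)$ and $(s',\bar a'\psi(b))$ are $r$-similar. This follows by gluing if $b$ is a location farther than $\lambda$ from the marks, and by restricting $\varphi$ otherwise. The two multisets of values are equal, so the radius $3r+1$ works.

**Closure.** Let $r$ be a radius for $\theta(\bar x,y,z)$. Put
$$\beta=(d+2+|\bar x|)(4r+3)^2,\qquad \sigma=2r+1+\beta(2r+2),\qquad \lambda=\sigma+2r+1,$$
and increase $q_0$ so that $q>\beta$. Call a location *remote* if it is farther than $2r+1$ from all marks, and *deep* if it is farther than $\sigma$. At most $\beta$ locations are not remote, and $\psi$ maps deep locations to deep locations.

Let $E$ and $E'$ be the graphs that $\theta$ defines at $(s,\bar a)$ and $(s',\bar a')$. We show that for every edge $(b,c)$ of $E$, the graph $E'$ has a path from $\psi(b)$ to $\psi(c)$. By symmetry, the closure term then has equal values on $(\lambda+r)$-similar pairs.

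First, suppose that one endpoint, say $b$, is not a deep location. If $c$ is a truck, a driver, or a location within $\lambda$ of the marks, restrict $\varphi$. Otherwise $c$ is more than $2r+1$ from the marks of $(s,\bar ab)$, and $\psi(c)$ is more than $2r+1$ from those of $(s',\bar a'\psi(b))$, so gluing applies. Either way, $(s,\bar abc)$ and $(s',\bar a'\psi(b)\psi(c))$ are $r$-similar. Hence $(\psi(b),\psi(c))\in E'$.

Second, suppose that $b$ and $c$ are deep. If $b=c$, the empty path suffices. Otherwise, let $v$ be a shortest integer vector representing $c-b$ if their distance is at most $2r+1$, and let $v=(2r+2,0)$ if it is larger. Let $v^\perp$ be $v$ rotated by a right angle.

Consider locations $b',c'$ that are remote in $(s',\bar a')$ and satisfy
$$c'-b'\in\{v,-v,v^\perp,-v^\perp\}.$$
The ordered pairs $(b,c)$ and $(b',c')$ have isomorphic $r$-neighborhoods. For the first choice of $v$, a rotation and a translation map one to the other. For the second, both neighborhoods consist of two separate balls. By gluing, every such pair $(b',c')$ is an edge of $E'$.

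The determinant of $v$ and $v^\perp$ lies between 1 and $(2r+2)^2<q$. As $q$ is prime, they form a basis of $\mathbb Z_q^2$. Call the cosets of $\langle v\rangle$ *rows* and those of $\langle v^\perp\rangle$ *columns*. There are $q$ of each, and every row meets every column.

Call a row or column *clean* if all its locations are remote. It is then a two-way cycle in $E'$. Since $q>\beta$, there is a clean row, and it connects all clean columns.

Finally, let $z$ be deep in $(s',\bar a')$. The locations $z,z+v,\dots,z+\beta v$ are remote, so they form a two-way path in $E'$. They lie in $\beta+1$ different columns, at least one of which is clean. Hence all deep locations, including $\psi(b)$ and $\psi(c)$, lie in one strongly connected component of $E'$. ∎
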